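# The worst-case ratio between layered graph and flow bounds for hop-constrained and even-diameter-constrained minimum spanning trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Gouveia, Simonetti and Uchoa modeled the hop-constrained minimum spanning tree problem by directed cuts in a layered graph. They proved that the linear programming bound of their model, Hop-Cut, is never below that of the hop-indexed flow model Hop-MCF. We determine the extent of this dominance. For every hop limit $H\ge3$, the supremum of the ratio of the two bounds, over undirected graphs with positive costs, is exactly $\max\{H/2,\,H-2\}$. It is approached on instances where Hop-Cut is asymptotically exact, and it does not change if Hop-MCF is replaced by the weaker Jump model. Adding the indegree equations to Hop-Cut raises it by at most $1/(2H-5)$. For $H>30$, a ratio of at least $H/3$ already occurs on graphs of size polynomial in $H$. For the diameter-constrained problem with an even diameter $D\ge4$, the supremum is exactly $D/2$.

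**Keywords** Networks/graphs: spanning trees · Integer programming: formulations · Layered graphs · Worst-case analysis

**Mathematics Subject Classification** 90C11 · 90C27 · 90C57

## 1 Introduction

An instance of the hop-constrained minimum spanning tree problem (HMSTP) consists of an undirected graph $G=(V,E)$ with $V=\{0,1,\dots,n\}$, positive edge costs $c_e$ and an integer $H$. The task is to find a cheapest spanning tree in which every node is at most $H$ edges away from the root $0$. The problem is NP-hard already for $H=2$ [3]. It arises in the design of centralized networks, where short paths are required for reliability and low delay.

Three models are central to the study of lower bounds for the HMSTP. The Jump model (see Dahl et al. [4]) has only design variables. The Hop-MCF model of Gouveia [8] sends a separate hop-indexed flow to each node. The Hop-Cut model of Gouveia, Simonetti and Uchoa [11] represents the whole tree as a Steiner arborescence in one layered graph. Theorem 1 of [11] states that Hop-Cut dominates Hop-MCF, and an example with $H=3$ shows that the dominance can be strict. The theorem does not say how large the gain can be. In the experiments of [11, Table 5], the two bounds differ by less than one percent.

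Layered graphs have since become a standard modeling tool; see the survey [9]. Further dominance relations between hop-indexed models were proved by Fortz et al. [5] and Jabrayilov [14]. For Steiner problems in layered graphs, relaxations with logarithmic integrality gap at fixed depth are given in [6,15], at a size that grows exponentially with the depth. We know of no earlier work that determines the worst-case ratio between Hop-Cut and Hop-MCF, or shows that it is unbounded.

In this paper we compare the models by the worst-case ratio of their bounds, as Goemans [7] did for relaxations of the traveling salesman problem. The ratio is $3/2$ for $H=3$ and $H-2$ for $H\ge4$. This holds for Hop-Cut as written in [11], which has no indegree equations on the design variables. When those equations are added, the ratio remains $3/2$ for $H=3$, and for $H\ge4$ we determine it up to an additive $1/(2H-5)$.

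The upper bounds require a way of turning design variables into layered variables. Copying the value of an arc into every layer loses a factor $H-1$, and it may violate both the indegree equations and the unit bounds on the variables. We start from other capacities and thin them out by an argument from random linear network coding [1,13]. Discarding linearly dependent vectors is a standard device there [2], and the union bound over hyperplanes is adapted from Haeupler [12].

In the diameter-constrained minimum spanning tree problem (DMSTP), every path of the tree may have at most $D$ edges. For even $D$, it is observed in [11] that the layered model dominates the flow model of Gouveia and Magnanti [10]. We show that the worst-case ratio is $D/2$ for every even $D\ge4$.

Section 2 recalls the models. In Sect. 3 we state the results for the HMSTP, prove the upper bounds and construct the extremal instances. Section 4 treats the DMSTP, and Sect. 5 concludes. The network coding lemma is proved in the appendix.

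## 2 The layered graph and the three models

Throughout, $H\ge3$ and all instances are feasible. Write $V'=V\setminus\{0\}$. The arc set $A$ contains both orientations of each edge, with the cost of that edge, except that no arc enters $0$. We set $x_{0i}=0$ if $(0,i)\notin A$. Paths have no repeated nodes, $\delta^-(S)$ is the set of arcs entering $S$, and $x(F)=\sum_{e\in F}x_e$.

The layered graph $G_L$ has node set $V_L=\{0\}\cup\bigcup_{i\in V'}C_i$, where $C_i=\{(i,h):1\le h\le H\}$. A root arc $(0,j)$ has one *copy*, namely $(0,(j,1))$, which lies in layer 1. Any other arc $(i,j)$ has a copy $((i,h-1),(j,h))$ in each layer $h=2,\dots,H$. The variable of the copy in layer $h$ is $X^h_{ij}$. We give only the linear relaxations of the models. Each minimizes $cx=\sum_{(i,j)\in A}c_{ij}x_{ij}$.

**Model Hop-Cut**

$$X(\delta^-(S))\ge1\qquad \text{for all }k\in V'\text{ and }C_k\subseteq S\subseteq V_L\setminus\{0\},\tag{1}$$

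$$x_{ij}=\sum_h X^h_{ij}\qquad\text{for all }(i,j)\in A,\tag{2}$$

$$X\ge0,\qquad x\le1.\tag{3}$$

By the max-flow min-cut theorem, (1) says that $X$ supports a unit flow from $0$ to each set $C_k$. In [11] this flow is collected at $(k,H)$ by extra arcs. They have no cost and do not occur in (2), so omitting them does not change the feasible vectors $x$.

The other two models contain the indegree equations

$$x(\delta^-(j))=1\qquad\text{for all }j\in V'.\tag{4}$$

**Model Hop-MCF** The vector $x\ge0$ satisfies (4). For each $k\in V'$, there is a unit flow from $0$ to $k$, on paths with at most $H$ arcs, that puts at most $x_{ij}$ on each arc $(i,j)$.

This is the path form of the model in [8,11], obtained by decomposing the hop-indexed flows.

**Model Jump** The vector $x\ge0$ satisfies (4) and the cut inequalities $x(\delta^-(S))\ge1$ for $\emptyset\ne S\subseteq V'$. For each partition of $V$ into nonempty sets $S_0=\{0\},S_1,\dots,S_{H+1}$, the arcs that go from some $S_p$ to some $S_{p'}$ with $p'\ge p+2$ have total value at least 1.

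Let $Q_{\rm Cut}$, $Q_{\rm MCF}$ and $Q_{\rm Jump}$ be the polytopes of feasible vectors $x$. Let $Q^=_{\rm Cut}$ be the set of points of $Q_{\rm Cut}$ that satisfy (4). The corresponding bounds are $z_{\rm Cut}$, $z_{\rm MCF}$, $z_{\rm Jump}$ and $z^=_{\rm Cut}$, and OPT is the integer optimum. The inclusion $Q_{\rm MCF}\subseteq Q_{\rm Jump}$ [4] holds because a path with at most $H$ arcs cannot go from $S_0$ to $S_{H+1}$ without skipping a set.

A *$k$-labeling* is an integer vector $\ell$ with $\ell_0=0$, $\ell_k=H+1$ and $1\le\ell_i\le H$ for all other nodes. Every $x\in Q_{\rm Jump}$ satisfies

$$x(J(\ell))\ge1,\qquad\text{where }J(\ell)=\{(i,j)\in A:\ell_j\ge\ell_i+2\}.\tag{5}$$

If all labels occur, (5) is a jump inequality. If a label $h$ is missing, $J(\ell)$ contains all arcs entering $\{j:\ell_j>h\}$, and (5) follows from a cut inequality.

## 3 Comparing the model Hop-Cut with the other models in the worst case

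Theorem 1 of [11] is stated as an inclusion of polytopes. Since (1)–(3) do not force (4), we read it as $Q^=_{\rm Cut}\subseteq Q_{\rm MCF}$. Our main result is a sharp quantitative form of this dominance.

**Theorem 1** *Let $H\ge3$ and $\rho_H=\max\{H/2,\,H-2\}$.*

*(i) Every instance with hop limit $H$ satisfies*
$$z_{\rm Jump}\le z_{\rm MCF}\le z_{\rm Cut}\le\rho_H\,z_{\rm Jump}.$$

*(ii) For every $\varepsilon>0$, some instance with hop limit $H$ satisfies*
$$z_{\rm Cut}\ge(\rho_H-\varepsilon)\,z_{\rm MCF}\qquad\text{and}\qquad{\rm OPT}\le(1+\varepsilon)\,z_{\rm Cut}.$$

*In particular, $\sup z_{\rm Cut}/z_{\rm MCF}=\sup z_{\rm Cut}/z_{\rm Jump}=\rho_H$.*

As $z^=_{\rm Cut}\ge z_{\rm Cut}$, part (ii) also holds with the indegree equations. The upper bound changes very little.

**Theorem 2** *If $H=3$, then $z^=_{\rm Cut}\le\frac32z_{\rm Jump}$. If $H\ge4$, then*
$$z^=_{\rm Cut}\le\Big(H-2+\frac1{2H-5}\Big)z_{\rm Jump}.$$

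The instances used for Theorem 1 have size at least exponential in $H$. A ratio of the same order occurs at polynomial size, so the gain of Hop-Cut can be a fixed power of the number of nodes.

**Theorem 3** *For every $H>30$ there is an instance with hop limit $H$ and $O(H^{19})$ nodes such that $z_{\rm Cut}\ge(H/3)\,z_{\rm MCF}$.*

### 3.1 Converting fractional solutions between the models

Consider a finite acyclic digraph with a root $0$ that has no entering arcs, and with capacities $U\ge0$. Order its arcs so that the arcs entering any node precede those leaving it. Suppose that the arcs are partitioned into *classes*, and that some sets of non-root nodes are designated as *targets*.

Let $P$ be a set of nodes containing $0$. An arc $e$ is *exposed* by $P$ if its tail is in $P$, while $P$ contains neither the head of $e$ nor the head of any earlier arc in the class of $e$. The following lemma is proved in the appendix.

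**Lemma 1** *Suppose that, whenever $P\ni0$ is disjoint from some target, the arcs exposed by $P$ have total capacity at least 1. Then there is a vector $X$ with $0\le X\le U$ such that:*

*(a) the sum of $X$ over each class is at most 1;*

*(b) $X(\delta^-(S))\ge1$ for each node set $S$ that contains a target and does not contain $0$;*

*(c) $X_e\le X(\delta^-(p))$ for each arc $e$ with tail $p\ne0$.*

In all our applications the arcs are ordered by the layer of their heads, and the targets are the sets $C_k$. The first application recovers the dominance theorem of [11], in a form that does not assume (4).

**Proposition 1** *For every $x\in Q_{\rm Cut}$ there is an $x'\in Q_{\rm MCF}$ with $x'\le x$.*

*Proof* As capacities, take layered variables that satisfy (1)–(3) together with $x$. For each $j$, the arcs entering $C_j$ form one class. Add *waiting arcs* $((i,h),(i,h+1))$ for $i\in V'$ and $h<H$, each of capacity 1 and in a class of its own.

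Let $P\ni0$ be disjoint from $C_k$. If a waiting arc leaves $P$, it is exposed. Otherwise, $(j,h)\notin P$ implies $(j,h')\notin P$ for all $h'\le h$. Then every arc leaving $P$ is exposed, and these arcs have capacity at least 1 by (1). So Lemma 1 applies.

Define $x'$ from the resulting vector by (2), ignoring the waiting arcs. Then $x'\le x$. By (b), there is a unit flow to each $C_k$. Decompose it into paths and delete the waiting arcs and the layer indices. This gives walks with at most $H$ arcs that jointly respect $x'$, and we shorten them to paths. Finally, $x'(\delta^-(k))$ is at least 1 because of this flow, and at most 1 by (a). □

#### 3.1.1 From Jump to Hop-Cut with the indegree equations

**Proposition 2** *Let $x\in Q_{\rm Jump}$ and let $\mu$ be a positive integer. There is an $x'\in Q^=_{\rm Cut}$ with*
$$x'_{0j}\le\frac{\mu+1}2\,x_{0j}\qquad\text{and}\qquad x'_{ij}\le\Big(H-2+\frac1\mu\Big)x_{ij}\quad(i\ne0).$$

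*Proof* Fix $\lambda\in\{1,\dots,\mu\}$. For each $j$, the arcs entering $C_j$ form one class. The capacities are
$$U^1_{0j}=\lambda x_{0j},\qquad U^h_{ij}=x_{ij}\ \ (2\le h\le H-1),\qquad U^H_{ij}=x_{ij}-\min\{(\lambda-1)x_{0i},\,x_{ij}\}.$$

Let $P\ni0$ be disjoint from $C_k$. Define a $k$-labeling as follows: for $i\ne0,k$, let $\ell_i$ be the least $h$ with $(i,h)\in P$, or $H$ if there is none. For each $(i,j)\in J(\ell)$, the copy in layer $\ell_i+1$ is exposed.

This copy has capacity at least $x_{ij}$ unless $\ell_i=H-1$. In that case $j=k$, and the shortfall is at most $(\lambda-1)x_{0i}$. If the shortfall is positive, then $(0,i)\in J(\ell)$, because $\ell_i\ge2$. The surplus $(\lambda-1)x_{0i}$ on that root arc makes up for it. The exposed capacity is therefore at least $x(J(\ell))\ge1$.

Lemma 1 gives a vector $X$, from which we define $x^\lambda$ by (2). By (a) and (b), $x^\lambda\in Q^=_{\rm Cut}$. By (c), $X^2_{ij}\le\min\{\lambda x_{0i},x_{ij}\}$. Hence $x^\lambda_{0j}\le\lambda x_{0j}$, and for $i\ne0$,
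$$x^\lambda_{ij}\le(H-2)x_{ij}+\min\{\lambda x_{0i},x_{ij}\}-\min\{(\lambda-1)x_{0i},x_{ij}\}.$$
Summed over $\lambda$, the differences of minima telescope to at most $x_{ij}$. The average of $x^1,\dots,x^\mu$ is the required point. □

Theorem 2 follows by taking $\mu=2$ for $H=3$, and $\mu=2H-5$ for $H\ge4$.

#### 3.1.2 From Jump to Hop-Cut with the factor $H-2$

Without (4), layers 2 and $H$ can share the value $x_{ij}$ with no excess, provided that the root arcs are doubled.

**Proposition 3** *For every $x\in Q_{\rm Jump}$ there is an $x'\in Q_{\rm Cut}$ with $x'_{0j}\le2x_{0j}$ and with $x'_{ij}\le(H-2)x_{ij}$ for $i\ne0$.*

*Proof* This time the copies of each arc of $A$ form one class. The capacities are
$$U^1_{0j}=2x_{0j},\qquad U^2_{ij}=\min\{x_{0i},x_{ij}\},\qquad U^h_{ij}=x_{ij}\ \ (3\le h\le H-1),\qquad U^H_{ij}=x_{ij}-U^2_{ij}.$$
They add up to the stated bounds. Properties (a) and (b) of Lemma 1 give (3) and (1), so it suffices to check the hypothesis of that lemma.

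Let $P\ni0$ be disjoint from $C_k$. Call $i\in V'$ *deficient* if there is an arc $(i,j)$ whose copy in layer 2 is exposed and whose exposed copies have total capacity less than $x_{ij}$. A deficient node has $(i,1)\in P$.

Define a $k$-labeling as follows. For $i\ne0,k$, let $\ell_i$ be the least $h$ with $(i,h)\in P$, where $h=1$ is disregarded if $i$ is deficient. If there is no such $h$, put $\ell_i=H$. Write $J=J(\ell)$.

Suppose that $(i,j)\in J$ and $i\ne0$. Then $\ell_i\le H-1$, so $(i,\ell_i)\in P$. Also $(j,h)\notin P$ for $2\le h\le\ell_i+1$. Thus the copy in layer $\ell_i+1$ is exposed. Its capacity is $x_{ij}$ if $2\le\ell_i\le H-2$. If $\ell_i=H-1$, then $j=k$.

For $i\in V'$, let $A_i$ consist of the arcs leaving $i$ and the arc $(0,i)$, if it exists. These sets partition $A$. We show that the exposed copies of arcs in $A_i$ have total capacity at least $x(J\cap A_i)$.

- Suppose that $(i,1)\in P$ and $i$ is not deficient. Then $\ell_i=1$ and $(0,i)\notin J$. Each $(i,j)\in J$ has an exposed copy in layer 2. As $i$ is not deficient, the exposed copies of $(i,j)$ have capacity at least $x_{ij}$.

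- Suppose that $(i,1)\notin P$. Then $\ell_i\ge2$, and the root arc contributes exposed capacity $2x_{0i}$. One half of it pays for $(0,i)$. Each arc of $J$ leaving $i$ is paid for by its copy in layer $\ell_i+1$, except possibly $(i,k)$ when $\ell_i=H-1$. The shortfall is then $U^2_{ik}\le x_{0i}$, and the other half pays for it.

- Suppose that $i$ is deficient because of the arc $(i,j^*)$. Then $\ell_i\ge2$. Moreover $U^2_{ij^*}<x_{ij^*}$, so $U^2_{ij^*}=x_{0i}$, and this exposed copy pays for $(0,i)$. Each arc of $J$ leaving $i$ is paid for by its copy in layer $\ell_i+1\ge3$, again except possibly $(i,k)$ when $\ell_i=H-1$. In that case the copies of $(i,k)$ in layers 2 and $H$ are both exposed, and their capacities add up to $x_{ik}$. This also shows that $j^*\ne k$, so no copy is used twice.

Summing over $i$ and using (5), the exposed capacity is at least $x(J)\ge1$. □

*Proof of Theorem 1(i)* The first inequality follows from $Q_{\rm MCF}\subseteq Q_{\rm Jump}$ and the second from Proposition 1. The third follows from Theorem 2 if $H=3$, and from Proposition 3 if $H\ge4$. □

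### 3.2 Extremal instances

We allow zero costs in the constructions. Adding a small amount $\tau>0$ to every cost raises $z_{\rm MCF}$ and OPT by $n\tau$ and does not lower $z_{\rm Cut}$. The conclusions therefore carry over to positive costs.

To bound $z_{\rm Cut}$ from below, we add layered inequalities and project their sum by (2), following the method of [11, Sect. 3.1]. The inequalities come from the next lemma.

**Lemma 2** *Let $k\in V'$, let $2\le h\le H$, and let $F,K\subseteq A$, where $K$ contains no root arc. Suppose that every path from $0$ to $k$ with at most $H$ arcs either meets $F$, or has exactly $H$ arcs and has its $h$th arc in $K$. Then (1)–(3) imply*
$$x(F)+\sum_{(i,j)\in K}X^h_{ij}\ge1.$$

*Proof* A path from $0$ to $C_k$ in $G_L$ gives a walk with at most $H$ arcs. Shorten the walk to a path. If the walk avoids $F$, this path has $H$ arcs, so it is the walk itself and its $h$th arc is in $K$. Thus every path of a unit flow to $C_k$ uses a copy counted on the left-hand side. □

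#### 3.2.1 The case $H=3$

Take nodes $0$, $d$ and $i_r,j_r,l_r,k_r$ for $r=1,2$. The edges $0j_r$ and $j_rk_r$ cost 1. The edges $0i_r$, $i_rj_r$, $j_rl_r$, $l_rk_r$ and $k_rd$ cost 0.

Orient the edges as written. Give the value 1 to $(0,i_r)$ and $(j_r,l_r)$, and $1/2$ to the other listed arcs. This vector satisfies (4), and it supports the required flows:

- $i_r$ is served directly from the root;
- $j_r$ receives half a unit on each of the paths $0j_r$ and $0i_rj_r$, and $l_r$ is served by extending them;
- $k_r$ receives half a unit on each of $0j_rl_rk_r$ and $0i_rj_rk_r$;
- $d$ receives half a unit on each of the two paths $0j_rk_rd$.

Hence $z_{\rm MCF}\le2$.

The only paths to $k_r$ with at most three arcs are $0j_rk_r$, $0j_rl_rk_r$ and $0i_rj_rk_r$. The only such paths to $d$ are the two paths $0j_rk_rd$. Lemma 2 gives
$$x_{0j_r}+X^3_{j_rk_r}\ge1\quad(r=1,2),\qquad X^2_{j_1k_1}+X^2_{j_2k_2}\ge1.$$
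Their sum shows that $z_{\rm Cut}\ge3$. The zero cost edges, together with $0j_1$, $0j_2$ and $j_1k_1$, contain a feasible tree. So ${\rm OPT}=z_{\rm Cut}=3$, which proves Theorem 1(ii) for $H=3$.

#### 3.2.2 Edges that are needed in many layers

The remaining two constructions have a common part. Let $W$ be the set of words of length $m$ over an alphabet of size $q\ge2$, and let $N=q^m$. Let $T\subseteq\{1,\dots,H-2\}$ be a nonempty set of $L$ *types*. Each $t\in T$ has a set of positions $I_t\subseteq\{1,\dots,m\}$. For $a,b\in W$, let $\pi_t(a,b)$ be the word that agrees with $a$ on $I_t$ and with $b$ elsewhere. For fixed $t$, every word equals $\pi_t(a,b)$ for exactly $N$ pairs $(a,b)$.

Each construction specifies a *supply graph*. It contains the root and non-root nodes $u_{ab}$ for $a,b\in W$, which need not be distinct. All added paths have new inner nodes, and all unspecified costs are zero. To *anchor* a node is to join it to the root by a new path with $H$ edges. We extend the supply graph in three steps.

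1. For each pair $(a,b)$, add a node $v_{ab}$ and a *key edge* $u_{ab}v_{ab}$ of cost 1.
2. For each $t\in T$ and $w\in W$, add a *customer* $k_{tw}$ of type $t$. Join it to each $v_{ab}$ with $\pi_t(a,b)=w$ by a *delivery path* with $H-t-1$ edges.
3. Anchor all nodes $v_{ab}$ and all inner nodes of delivery paths.

Let $K_{tw}=\{(u_{ab},v_{ab}):\pi_t(a,b)=w\}$. For fixed $t$, these sets partition the key arcs $(u_{ab},v_{ab})$.

*A solution of Hop-MCF.* Define $\bar x$ to be $1/N$ on the key arcs and on the delivery paths, directed toward the customers. On an anchor, directed away from the root, $\bar x$ is 1 except on the last arc. That arc receives the value that completes (4) at the anchored node. The values on the supply graph will satisfy the following condition.

(S) The Hop-MCF constraints hold for the nodes of the supply graph. For each customer $k_{tw}$, the supply graph also supports a unit flow, on paths with at most $t$ arcs, that brings $1/N$ to the tail of each arc of $K_{tw}$.

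Extending the flow in (S) along key arcs and delivery paths serves $k_{tw}$ within $t+1+(H-t-1)=H$ arcs. A node anchored in step 3 receives $1/N$ from an initial part of such a flow, and the rest from its anchor. Inner nodes of anchors are served along their anchors. Thus (S) implies $\bar x\in Q_{\rm MCF}$. The key edges contribute $N^2/N=N$ to its cost.

*A bound for Hop-Cut.* We shall also find sets $F_{tw}$ of supply arcs with the following property.

(B) The hypothesis of Lemma 2 holds for $k_{tw}$, $F_{tw}$, $K_{tw}$ and $h=t+1$. Each supply arc $e$ belongs to at most $c_e$ of the sets $F_{tw}$.

Add the $LN$ inequalities given by Lemma 2. Each copy of a key arc occurs at most once in the sum, so (B) and (2) imply
$$z_{\rm Cut}\ge LN.\tag{6}$$

Anchors can be ignored in checking (B). Their inner nodes have degree two, so a path from $0$ to a customer that uses an edge of an anchor contains the whole anchor. No anchor ends at a customer, so such a path has more than $H$ arcs.

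#### 3.2.3 The case $H\ge4$

*Proof of Theorem 1(ii) for $H\ge4$* Take $L=H-2$, $T=\{1,\dots,L\}$, $m=L-1$ and $I_t=\{1,\dots,t-1\}$. The supply graph has a *hub* $u_a$ for each $a\in W$, and $u_{ab}=u_a$. For each hub and each $s\in T$, there is a *supply path of type $s$* with $s$ edges from the root to the hub. Its last edge costs $(L-s)Nq^{-s}$.

Put $f_0=0$ and $f_s=q^{s-L}$ for $s\in T$. On a supply path of type $s$, let $\bar x$ be $f_s-f_{s-1}$ on the last arc and 1 on the others. Each hub has indegree $f_L=1$, and all nodes of the supply graph are served along the supply paths.

The set $K_{tw}$ has $q^{t-1}$ arcs at each hub that it meets. Such a hub must receive $q^{t-1}/N=f_t$, and its supply paths of types $1,\dots,t$ provide exactly this amount. So (S) holds. With $\eta=L(L-1)/(2q)$, we get
$$z_{\rm MCF}\le N+N\sum_{s=1}^L(L-s)Nq^{-s}f_s=N(1+\eta).\tag{7}$$

Let $F_{tw}$ contain, for each $s<t$, the last arcs of the type $s$ supply paths to those hubs $u_a$ for which $a$ and $w$ have the same first $s$ letters. The last arc of a type $s$ path lies in exactly $(L-s)Nq^{-s}$ of these sets, which is its cost.

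Consider a path from $0$ to $k_{tw}$ with at most $H$ arcs. It starts with a whole supply path, say of type $s$ and ending at $u_a$. It uses no other supply path, and its next arc is a key arc. It needs at least
$$s+1+(H-r-1)=H+s-r$$
arcs to reach a customer of type $r$. Hence $t\ge s$, and every customer met before the end of the path has type greater than $s$. There are two cases.

- If $s=t$, the path consists of the supply path, one key arc and one delivery path. It has exactly $H$ arcs, and its $(t+1)$th arc is in $K_{tw}$.
- If $s<t$, all customers on the path have type greater than $s$. Associate the word $a'$ with the nodes $u_{a'}$ and $v_{a'b}$, and the word $w'$ with a customer $k_{rw'}$. A key edge preserves this word. A delivery path of a type $r$ customer preserves its first $r-1\ge s$ letters. So $a$ and $w$ have the same first $s$ letters, and the path meets $F_{tw}$.

This proves (B), and hence (6).

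It remains to bound OPT. For each $t$ and each of the $q^{t-1}$ prefixes of length $t-1$, choose one hub whose word has this prefix, and buy its supply path of type $t$. The total cost is
$$\sum_{t=1}^Lq^{t-1}(L-t)Nq^{-t}=N\eta.$$
For a customer $k_{tw}$, let $u_a$ be the hub chosen for the first $t-1$ letters of $w$, and buy the key edge $u_av_{aw}$. Since $\pi_t(a,w)=w$, the customer is now within $H$ edges of the root. All other nodes are within $H$ edges of the root through zero cost edges. For the hubs, this is because supply paths of type $L$ cost nothing. A breadth-first tree of the resulting subgraph shows that ${\rm OPT}\le N(L+\eta)$.

Together with (6) and (7), this gives
$$\frac{z_{\rm Cut}}{z_{\rm MCF}}\ge\frac{H-2}{1+\eta},\qquad\frac{\rm OPT}{z_{\rm Cut}}\le1+\frac\eta L.$$
Let $q\to\infty$, so that $\eta\to0$. □

#### 3.2.4 Instances of polynomial size

*Proof of Theorem 3* Let $p=\lfloor H/4\rfloor$ and $T=\{p+1,\dots,3p-1\}$. Then $L=2p-1$ satisfies $(H-5)/2\le L\le H/2$. Take $q=2$ and $m=8\lceil\log_2H\rceil$.

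Choose the sets $I_t$ so that $|I_s\triangle I_t|\ge m/4$ whenever $s\ne t$. The usual greedy construction of a code achieves this. By Hoeffding's inequality, each chosen set excludes at most a fraction $e^{-m/8}<1/H$ of all subsets.

In the supply graph, the nodes $u_{ab}$ are distinct. For each $s\in T$ and $w\in W$ there is a *supplier* $g_{sw}$ of type $s$. It is joined to the root by an edge of cost $\gamma=LN/H^2$, and to each $u_{ab}$ with $\pi_s(b,a)=w$ by a path with $s-1$ edges. Let $\bar x$ be $1/N$ on all these arcs, directed from the root toward the nodes $u_{ab}$. Anchor all non-root nodes just described, with values on the anchors as before.

Apart from its anchor, $u_{ab}$ has indegree $L/N\le1$. It receives this amount through $L$ different suppliers. Likewise, each supplier and each inner node of its paths receives $1/N$, and the anchors provide the rest. The map $(a,b)\mapsto(\pi_t(a,b),\pi_t(b,a))$ is a bijection, so the $N$ tails of $K_{tw}$ have $N$ different suppliers of type $t$. Thus (S) holds, and
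$$z_{\rm MCF}\le N+L\gamma=N(1+L^2/H^2)\le\tfrac54N.$$

Let $F_{tw}$ consist of the arcs $(0,g_{sw'})$ such that $s<t$ and $w'$ agrees with $w$ on $I_s\triangle I_t$. Each arc lies in at most $LN2^{-m/4}\le\gamma$ of these sets.

Consider a path from $0$ to $k_{tw}$ with at most $H$ arcs, and let $g_{sw'}$ be its second node. It uses $s$ arcs to reach a node $u_{ab}$. It also uses a key arc and a final delivery path. These parts contain $H+s-t\ge H-2p+2$ arcs.

Every delivery path, and every path added between a supplier and a node $u_{a'b'}$, has at least $p$ edges. Passing through another supplier or customer would add at least $2p$ arcs, which is impossible. The path therefore runs directly through $g_{sw'}$, $u_{ab}$ and $v_{ab}$ to $k_{tw}$, and $s\le t$.

If $s=t$, it has $H$ arcs and its $(t+1)$th arc is in $K_{tw}$. If $s<t$, the words $w'=\pi_s(b,a)$ and $w=\pi_t(a,b)$ agree on $I_s\triangle I_t$, so the path meets $F_{tw}$. This proves (B). For $H>30$ we obtain
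$$\frac{z_{\rm Cut}}{z_{\rm MCF}}\ge\frac{4L}5\ge\frac{2(H-5)}5>\frac H3.$$
Including the anchors, the graph has $O(N^2H^3)$ nodes. Since $N\le(2H)^8$, this is $O(H^{19})$. □

## 4 The diameter-constrained problem with even diameter

Let $D=2R\ge4$. As in [10,11], add a root $0$ that is joined to all nodes of $G$ at zero cost, set $H=R+1$, and include in every model the equation
$$\sum_jx_{0j}=1.\tag{8}$$
The selected root arc marks the center of the tree. In this section the bounds refer to the models with (8). Root arcs can no longer be doubled, and the worst-case ratio rises to $H-1$.

**Theorem 4** *Let $D\ge4$ be even. Every DMSTP instance with diameter limit $D$ satisfies*
$$z_{\rm Jump}\le z_{\rm MCF}\le z_{\rm Cut}\le z^=_{\rm Cut}\le\frac D2\,z_{\rm Jump}.$$
*For every $\varepsilon>0$, some such instance satisfies ${\rm OPT}=z_{\rm Cut}\ge(D/2-\varepsilon)\,z_{\rm MCF}$.*

*Proof* Apply Proposition 1, and Proposition 2 with $\mu=1$. Neither increases the value of a root arc, and the root arcs of the resulting points still carry a unit flow. Hence (8) is preserved, and the inequalities follow.

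*The instance.* Let $\Gamma$ be the graph on $\{0,\dots,R\}^R$ in which two distinct vectors are adjacent if they differ by at most 1 in every coordinate. Its distance $d$ is given by the maximum norm. For $t=1,\dots,R$, let $o_t=(|s-t|)_{s=1}^R$. Let $g_t$ have coordinate $t$ equal to $R$ and all other coordinates equal to $R-1$. Then
$$d(o_s,o_t)=|s-t|,\qquad d(o_t,g_t)=R,\qquad d(o_s,g_t)=R-1\quad(s\ne t).$$
The *corner* $(R,\dots,R)$ is at distance $R$ from every $o_t$.

Let $Y$ be the tree formed by a node $v=k_R$ and, for each $t<R$, a separate path with $R-t$ edges from $v$ to a node $k_t$. The node $v$ has type $R$. The other nodes on the path to $k_t$ have type $t$.

Form a graph $B$ from $|Y|+2$ copies of $\Gamma$ by identifying, for each $t$, all copies of $o_t$, and merging parallel edges. Distances from the nodes $o_t$ are the same in $B$ as in $\Gamma$. Assign a different copy of $\Gamma$ to each $y\in Y$. Join $y$ by a *link* to the node $g_t$ of its copy, where $t$ is the type of $y$. Finally, add the edge $o_1v$ with cost 1. This completes $G$, and all other edges cost zero.

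*A solution of Hop-MCF.* For each $t$, take the arc $(0,o_t)$ together with a shortest path arborescence of $B$ rooted at $o_t$. Average these $R$ arborescences. Give the value $1/R$ to $(o_1,v)$ and to the arcs of $Y$ directed away from $v$. Give the value $1-1/R$ to each link, directed toward $Y$. Equations (4) and (8) hold.

Each node of $B$ receives $1/R$ through each arborescence. A node $y$ of type $t$ receives $1/R$ from $o_t$ through $o_1$ and $v$, using at most $(t-1)+1+(R-t)=R$ edges of $G$. For each $s\ne t$, it receives $1/R$ from $o_s$ through its link, using $R$ edges. Within $B$, the flow from each $o_s$ follows its own arborescence, so the capacities are respected. Thus $z_{\rm MCF}\le1/R$.

These paths also show that all nodes are within $R$ edges of $o_1$. So the instance is feasible and ${\rm OPT}\le1$.

*A bound for Hop-Cut.* By (8), the unit flow to each $C_k$ saturates all root arcs. Hence $x_{0j}>0$ only if all nodes of $G$ are within $R$ edges of $j$. If $j\notin\{o_1,\dots,o_R\}$, one of the two unassigned copies of $\Gamma$ does not contain $j$. A path from $j$ to the corner of that copy must enter it at some $o_t$, and so has more than $R$ edges. It follows that $\sum_tx_{0o_t}=1$.

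Consider a path in $G$ from $o_t$ to $k_t$ with at most $R$ edges. If it uses a link, it also runs inside the corresponding copy of $\Gamma$ between that link and some $o_s$. This takes at least $R-1$ edges, so this part and the link make up the whole path. But then $d(o_t,g_t)=R-1$, a contradiction.

The path therefore uses no link and enters $Y$ through $(o_1,v)$. It has at least $(t-1)+1+(R-t)$ edges. So it has exactly $R$ edges, and $(o_1,v)$ is the $t$th. As in Lemma 2, the same holds for walks with at most $R$ edges. The flow to $C_{k_t}$ thus gives $X^{t+1}_{o_1v}\ge x_{0o_t}$. Summing over $t$, we get $x_{o_1v}\ge1$.

Finally, add $\tau>0$ to the cost of each edge of $G$, and let $n$ be the number of nodes of $G$. By (1) and (8), the non-root arcs have total value at least $n-1$ in Hop-Cut. Hence $z_{\rm Cut}={\rm OPT}=1+(n-1)\tau$, while $z_{\rm MCF}\le1/R+(n-1)\tau$. Let $\tau\to0$. □

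## 5 Conclusion

We have determined how much the layered graph model of [11] can gain over the flow and jump models. The worst-case ratio is $\max\{H/2,H-2\}$ for the HMSTP with $H\ge3$, and $D/2$ for the DMSTP with even $D\ge4$. In the extremal instances, different nodes need the same edge at different depths. Hop-MCF pays for its share of that edge once, whereas Hop-Cut pays once for each depth.

Three questions are left open. With the indegree equations and $H\ge4$, we have only shown that the HMSTP ratio lies between $H-2$ and $H-2+1/(2H-5)$. We have not treated odd diameters. Our constructions do not give complete metric instances, and the ratio for metric or Euclidean costs may be much smaller.

## Appendix A: Proof of Lemma 1

*Proof* The hypothesis remains true when capacities increase, and (a)–(c) are closed conditions. Approximating $U$ from above and passing to a convergent subsequence, we may assume that $U$ is rational. Choose a positive integer $M$ such that all numbers $MU_e$ are integers. Let $\nu$ be the number of nodes, and let $\mathbb F$ be a finite field with $|\mathbb F|>2^{\nu+1}$.

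We attach a subspace $\Lambda_p\subseteq\mathbb F^M$ to each node $p$. Put $\Lambda_0=\mathbb F^M$. For $p\ne0$, let $\Lambda_p$ be the span of the vectors kept on the arcs entering $p$ in the following process.

Go through the arcs in order. On an arc $e$ with tail $p$, draw $MU_e$ vectors from $\Lambda_p$, one after another, uniformly and independently. The order of the arcs ensures that $\Lambda_p$ is already determined. *Keep* a vector if it is not in the span of the vectors kept so far in the class of $e$. Let $X_e$ be the number of vectors kept on $e$, divided by $M$.

For every outcome, $0\le X\le U$. The vectors kept in a class are linearly independent, which gives (a). The vectors kept on an arc with tail $p\ne0$ are independent elements of $\Lambda_p$, and $\dim\Lambda_p\le M\,X(\delta^-(p))$. This gives (c). It remains to find an outcome that satisfies (b).

For a subspace $Z\subset\mathbb F^M$ of codimension one, let
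$$P(Z)=\{p:\Lambda_p\not\subseteq Z\}.$$
This random set contains $0$. Fix $Z$, and fix a node set $P\ni0$ that is disjoint from some target. Call a draw from $\Lambda_p$ a *miss* if $\Lambda_p\not\subseteq Z$ and the drawn vector lies in $Z$. Conditionally on all earlier draws, a given draw is a miss with probability at most $1/|\mathbb F|$.

Suppose that $P(Z)=P$, and let $e$ be exposed by $P$. A vector drawn on $e$ lies in the span of the vectors kept on $e$ and on earlier arcs of its class. The heads of all these arcs are outside $P$, so all these kept vectors lie in $Z$. The tail of $e$ is in $P$. Hence every draw on $e$ is a miss.

The exposed arcs depend only on $P$. By hypothesis, at least $M$ draws are made on them. Successive conditioning gives
$$\Pr[P(Z)=P]\le|\mathbb F|^{-M}.$$
There are $(|\mathbb F|^M-1)/(|\mathbb F|-1)<2|\mathbb F|^{M-1}$ choices of $Z$ and at most $2^\nu$ choices of $P$. The probability that some $P(Z)$ is disjoint from some target is therefore at most $2^{\nu+1}/|\mathbb F|<1$. Fix an outcome in which every $P(Z)$ meets every target.

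Let $S$ contain a target, with $0\notin S$. By induction in topological order, every $\Lambda_p$ with $p\in S$ lies in the span of the vectors kept on $\delta^-(S)$. If there were fewer than $M$ such vectors, they would lie in some subspace $Z$ of codimension one. Then $P(Z)$ would be disjoint from $S$, and so from a target. Hence $X(\delta^-(S))\ge1$. □
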